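# The exact capacity of recurrent memory buffers for symbol sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear recurrent network with random input weights and contracting orthogonal recurrent weights holds a fading record of a stream of symbols. Frady, Kleyko and Sommer (2018) found that one-step readout retrieves about 0.3 bits per neuron from such a buffer. We determine the capacity under arbitrary readout. If $\rho$ is the ratio of input power to neuronal noise power, the capacity is $w/(2\ln2)$ bits per neuron, where $we^{w+1}=\rho$. No codebook, normal recurrent matrix or readout can exceed this value. A polynomial-time readout attains it with the usual codebooks and recurrent matrices of vector symbolic architectures, as the alphabet grows, however slowly.

We also find the limiting accuracy curve of the optimal readout for each forgetting time constant on the extensive scale. It falls from one to zero at an explicit recall horizon. The same readout lets a memory with reset reach $\frac12\log_2(1+\rho)$ bits per neuron.

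# 1 Introduction

Vector symbolic architectures (VSA) store a sequence by tagging the code vector of each symbol with its position and adding the results (Plate, 2003; Kanerva, 2009). When the tags are powers of an orthogonal matrix, a linear recurrent network computes this sum, as in reservoir computing (Jaeger, 2002; White et al., 2004). A slight contraction of the recurrent weights turns the network into a buffer that can run on an unending stream.

Frady et al. (2018) developed the capacity theory of these networks. Their readout applies a linear filter and a winner-take-all step, and their analysis treats crosstalk as independent Gaussian noise. They found that capacity is extensive and that different VSA models perform alike. For memories with reset they derived 0.39 bits per neuron at high fidelity. Optimizing their accuracy formula gave about 0.5 bits with reset and about 0.3 bits for buffers. Iterative decoders have since reached 1.40 bits in noise-free simulations of finite sequences (Hersche et al., 2021; Kleyko et al., 2023). These results leave open how much a buffer can return under the best readout.

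Here we answer this question for linear neurons at every noise level. We prove an upper bound for all readouts and give an efficient readout that meets it. No independence of crosstalk terms is assumed. This matters because one small codebook is reused at every position: the alphabet size may be an arbitrarily slowly growing function of the number of neurons.

# 2 Results

## 2.1 Indexing and memorizing symbol streams

**Network model:**
The inputs $a(m)$ are independent and uniform on an alphabet of $D\ge2$ symbols. With code vectors $\Phi_1,\dots,\Phi_D\in\mathbb R^N$, an orthogonal matrix $W$ and $0<\lambda<1$, the state evolves as

$$x(m)=\lambda Wx(m-1)+\Phi_{a(m)}+\eta(m).\tag{1}$$

Code vectors have mean squared norm one. The noise vectors $\eta(m)$ are independent with law $\mathcal N(0,(\rho N)^{-1}I)$. Thus $\rho$ is the ratio $V_\Phi/\sigma_\eta^2$ of Frady et al. (2018), and $\rho=\infty$ means no noise.

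Write $a_k$ for the symbol entered $k$ steps ago. After $M$ steps from the zero state,

$$x=\sum_{0\le k<M}\lambda^kW^k\Phi_{a_k}+z,\qquad z\sim\mathcal N\Big(0,\frac{Q_0}{\rho N}I\Big),\qquad Q_k=\sum_{k\le j<M}\lambda^{2j}.\tag{2}$$

A *reset memory* has $M<\infty$, and a *memory buffer* has $M=\infty$. We use the parameters

$$L=\ln D,\qquad T=\frac1{1-\lambda^2},\qquad \theta=\frac{N}{2TL}.$$

The forgetting time constant $-1/\ln\lambda$ is approximately $2T$.

**Properties of the matrices:**
The readout guarantees use the following condition on the codebook, with a constant $b\ge2$.

**(A)** The columns of $\Xi=\sqrt N\,\Phi$ are independent, centered and have identity covariance. Every convex function $f$ that is 1-Lipschitz in the Frobenius norm satisfies $\mathbb P(|f(\Xi)-\mathbb Ef(\Xi)|\ge t)\le2e^{-t^2/b^2}$.

Gaussian codebooks satisfy (A). So do codebooks built from independent bounded entries or pairs of entries (Talagrand, 1995), which include the bipolar and random-phase codebooks.

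The matrix $W$ is fixed, or drawn independently of everything else and then conditioned on. We require only that

$$\Delta=\sum_{j\ge1}\lambda^{2j}\Big(\frac{\operatorname{tr}W^j}{N}\Big)^2$$

be small. Suppose $\theta$ stays in a compact subset of $(0,\infty)$.

- For the cyclic shift, $\Delta=\lambda^{2N}/(1-\lambda^{2N})$ with $\lambda^{2N}\le D^{-2\theta}$.
- For convolution or multiplication by a key with independent uniform phases, $\mathbb E(\operatorname{tr}W^j)^2=O(N)$ uniformly in $j\ge1$. Hence $\mathbb E\Delta=O(1/L)$.
- The same bound holds for a Haar orthogonal matrix, by the determinantal structure of its eigenvalues (Meckes, 2019).

We call these the *standard* recurrent matrices.

**Measures of memory performance:**
A readout is any function of $x$ and the network parameters. A rate $R$ is *achievable* if there is a sequence of networks and readouts with $K\to\infty$ and $\liminf K\log_2D/N\ge R$, in which the expected fraction of errors among $\hat a_0,\dots,\hat a_{K-1}$ tends to zero. The *capacity* is the supremum of achievable rates. Probabilities include the draw of a random codebook.

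Frady et al. (2018) also credit partial recall. With $p_k=\mathbb P(\hat a_k=a_k)$, their total information is

$$I_{total}=\sum_kD_{KL}(\mathcal B_{p_k}\,\|\,\mathcal B_{1/D}),$$

where $\mathcal B_p$ is the Bernoulli law. Information is in nats unless bits are specified.

The central quantity is the *sensitivity after cancellation* $s_k$, defined by

$$s_k^2=\frac{N\lambda^{2k}}{Q_k+Q_0/\rho}.\qquad\text{For a buffer,}\quad s_k^2=\frac NT\cdot\frac{\rho\lambda^{2k}}{1+\rho\lambda^{2k}}.\tag{3}$$

The one-step theory has $1+\rho$ in the last denominator, because there the newer symbols also act as noise.

## 2.2 An upper bound for all buffers

Let $w(\rho)\ge0$ solve $we^{w+1}=\rho$. This is the Lambert function evaluated at $\rho/e$.

**Theorem 1.** *Let $0<\rho<\infty$. Consider a buffer with any codebook satisfying $D^{-1}\sum_d\|\Phi_d\|^2\le1$, and with any real normal matrix $A$, $\|A\|<1$, in place of $\lambda W$. For every $k\ge1$,*

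$$I(a_k;x\mid a_0,\dots,a_{k-1})\le\frac{N\,w(\rho)}{2k}.\tag{4}$$

*If $A=\lambda W$, then for every $k\ge0$ also*

$$I(a_k;x\mid a_0,\dots,a_{k-1})\le\frac N2\ln\frac{1+\rho\lambda^{2k}}{1+\rho\lambda^{2k+2}}\le\frac{s_k^2}{2\lambda^2}.\tag{5}$$

*For a random codebook that meets the energy constraint in expectation, the same bounds hold for the mutual information conditioned on the codebook.*

A normal matrix can give each mode its own time constant, so (4) also covers networks that mix many time scales.

## 2.3 Readout by cancellation and band normalization

The readout works backward from the newest symbol, one block of positions at a time. It subtracts the symbols already decoded, limits the energy of the remainder in each frequency band of $W$, and applies winner-take-all.

**Band normalization:**
Put $n=\lceil T\rceil$ and partition $[0,\pi]$ into intervals $J_1,\dots,J_n$ of equal length. Let $P_\ell$ project orthogonally onto the real invariant subspace of $W$ for the eigenvalues $e^{\pm i\vartheta}$, $\vartheta\in J_\ell$. We *keep* band $\ell$ if $\operatorname{rank}P_\ell\le48N/n$. Let $P$ be the sum of the kept projections and $\mathcal V$ its range. For $y\in\mathcal V$, define

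$$\|y\|_*=\max_\ell\|P_\ell y\|,\qquad \Pi y=\sum_{\ell}\frac{P_\ell y}{\max\{1,\|P_\ell y\|/D\}}.$$

The map $\Pi$ is the Euclidean projection onto the convex set $\{y\in\mathcal V:\|y\|_*\le D\}$. It stops cancellation errors from piling up in a few bands.

**The readout:**
Choose a tolerance $\gamma$. Put $B=\lceil\gamma T\rceil$, $k_i=iB$ and $\bar\Phi=D^{-1}\sum_d\Phi_d$. In round $i=0,1,\dots$, compute

$$\begin{aligned}r_i&=\lambda^{-k_i}P\Big(x-\sum_{k<k_i}\lambda^kW^k\Phi_{\hat a_k}-\sum_{k_i\le k<M}\lambda^kW^k\bar\Phi\Big),\\ \hat a_k&=\arg\max_d\,\langle W^k\Phi_d,\Pi r_i\rangle\qquad(k_i\le k<\min\{k_{i+1},K\}).\end{aligned}\tag{6}$$

After a one-time change to the eigenbasis of $W$, this takes $O(KND)$ arithmetic operations. That is the same order as one-step readout of $K$ symbols.

**Theorem 2.** *For each $b\ge2$ there are constants $c,C>0$ with the following property. Assume (A), let $0<\rho\le\infty$, and suppose*

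$$b^{-1}\le\theta\le b,\qquad C\le L\le N^{1/4},\qquad L^{-1/3}\le\gamma\le c,\qquad\Delta\le\gamma/200.\tag{7}$$

*Let $K\le M$ be finite, and suppose $s_k^2\ge2(1+40\gamma)\ln D$ for all $k<K$. Then the number $E$ of errors made by (6) satisfies*

$$\mathbb E[E]\le CT\,D^{-\gamma^2}L^{4K/(\gamma T)},\qquad\mathbb P(E>0)\le C(K+T)D^{-\gamma^2}.\tag{8}$$

The first bound is useful even when $D$ is fixed and $N\to\infty$. The second gives error-free recall when $D$ is a sufficiently large power of $K+T$.

## 2.4 Recall horizon and memory capacity

The threshold $s_k^2=2\ln D$ is sharp for buffers.

**Theorem 3.** *Fix $b$ and $0<\rho<\infty$. Consider buffers satisfying (A), with $D\to\infty$, $\ln D\le N^{1/4}$, $\Delta\to0$ and fixed $\theta\in(0,\infty)$. Put*

$$t_*=\ln\max\{1,\rho(\theta-1)\}.$$

1. *If $0<t<t_*$, the readout (6), with a suitable $\gamma$, recalls the newest $\lfloor tT\rfloor$ symbols with a vanishing expected fraction of errors.*
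2. *If $t>t_*$, every readout identifies $a_{\lfloor tT\rfloor}$ with probability tending to zero, even if it is given all newer symbols.*
3. *The supremum of $I_{total}/N$ over readouts tends to $t_*/(2\theta)$.*

Optimizing the time constant gives the main result.

**Theorem 4.** *Let $0<\rho<\infty$ and $w=w(\rho)$.*

1. *The capacity of the class of buffers in Theorem 1 is*
$$\boxed{\ \frac{w(\rho)}{2\ln2}\ \text{ bits per neuron}.\ }$$
*The readout (6) attains it with $\theta=1+1/w$, any codebook satisfying (A) and any standard recurrent matrix, whenever $D\to\infty$ with $\ln D\le N^{1/4}$. The gap to capacity is $O((\ln L/L)^{1/3})$, with a constant depending on $b$ and $\rho$.*
2. *The capacity of reset memories (2) is $\frac12\log_2(1+\rho)$ bits per neuron. The readout (6) approaches it with the same codebooks and matrices, using $\lambda^{2M}=1/(1+\rho)$.*
3. *Without noise, in the same limit, the readout (6) retrieves $\Omega(\ln D/\ln\ln D)$ bits per neuron from a buffer, with a vanishing fraction of errors.*

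# 3 Discussion

## 3.1 Working memory in vector symbolic models

Frady et al. (2018) observed that VSA models perform alike under one-step readout. Theorems 3 and 4 prove such universality for optimal readout. They also show that for large alphabets no designed or learned codebook has a higher capacity than a random one.

Earlier rigorous analyses give sufficient dimensions for storing sequences (Thomas et al., 2021; Clarkson et al., 2023). Restricted isometry bounds cover recurrent networks with sparse inputs, at the cost of several logarithmic factors (Charles et al., 2014, 2017). These results do not identify a capacity.

Successive cancellation goes back to Cover (1972). Hersche et al. (2021) and Kleyko et al. (2023) used cancellation for VSAs, and the latter noted the link to sparse superposition codes. The closest theorem is due to Joseph and Barron (2014), who reach the Gaussian channel capacity by successive decoding with exponentially decaying powers; see also Rush et al. (2017). That idea underlies (6), and it gives the choice of $\lambda$ for reset memories.

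Those analyses use an independent Gaussian dictionary for each position. In a recurrent network, all positions use rotated copies of one dictionary, and Lemmas 2–4 handle this dependence. A buffer must also tolerate an infinite tail of undecodable symbols, which is why its capacity is lower.

## 3.2 Consequences for reservoir computing

Theorem 4 gives the design rule

$$1-\lambda^2=\frac{2(1+1/w)\ln D}{N}.$$

It also quantifies the cost of gradual forgetting. A reset memory holds $e$ times as much as a buffer as $\rho\to0$. It holds $\frac12\log_2(e\ln\rho)+o(1)$ more bits per neuron as $\rho\to\infty$.

Theorem 1 is a counterpart, for symbols and Shannon information, of the Fisher information limits on normal networks (Ganguli et al., 2008). Its proof uses the relation between mutual information and estimation error (Guo et al., 2005), which Guo et al. (2011) applied to other converse theorems. Normality is needed. A delay line of $K$ blocks of $N/K$ neurons, fed with a good channel code, achieves $\frac12\log_2(1+\rho)$.

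## 3.3 Survey of capacities

Table 1 compares the results with one-step readout. Its first row is $\rho/(2e(1+\rho)\ln2)$. This is the value predicted for large alphabets by combining equations (37) and (42) of Frady et al. (2018) with the threshold $2\ln D$.

| $\rho$ | 1 | 10 | 100 | 1000 | $\infty$ |
|---|---|---|---|---|---|
| Buffer, one-step readout | 0.13 | 0.24 | 0.26 | 0.27 | 0.27 |
| Buffer, exact capacity | 0.20 | 0.83 | 1.90 | 3.19 | $\infty$ |
| Reset, exact capacity | 0.50 | 1.73 | 3.33 | 4.98 | $\infty$ |

Table 1: **Capacity in bits per neuron.**

The upper bound holds for every alphabet. The matching lower bound requires $D\to\infty$, and we have not optimized its constants. The exact capacity for a fixed small alphabet, such as those simulated by Kleyko et al. (2023), remains open. So does the capacity with nonlinear neurons.

# 4 Methods

## 4.1 Proof of Theorem 1

Write $A=\Lambda W$, where $\Lambda=(A^\top A)^{1/2}$ commutes with the orthogonal matrix $W$. The accumulated noise has covariance $(\rho N)^{-1}(I-\Lambda^2)^{-1}$. After whitening, the state is $S+Z$, with $Z$ standard Gaussian and

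$$S=\sqrt{\rho N}\,(I-\Lambda^2)^{1/2}\sum_{k\ge0}A^k\Phi_{a_k}.$$

Work in an eigenbasis of $\Lambda$, with eigenvalues $\lambda_i$, and put $\rho_i=\operatorname{Var}S_i$. If $\Sigma$ is the covariance of $\Phi_{a_0}$, then

$$\sum_i\rho_i=\rho N\sum_{k\ge0}\operatorname{tr}\big[(I-\Lambda^2)\Lambda^{2k}\Sigma\big]=\rho N\operatorname{tr}\Sigma\le\rho N.$$

Define $\Psi(t)=I(S;\Lambda^tS+Z)$. Given $a_0,\dots,a_{k-1}$, we can subtract their contribution and rotate by $W^{-k}$. What remains is $\Lambda^kS'+Z'$, where $(S',Z')$ has the law of $(S,Z)$. The chain rule therefore gives

$$I(a_k;x\mid a_0,\dots,a_{k-1})=\Psi(k)-\Psi(k+1).\tag{9}$$

For observations $Y_i=\sqrt{u_i}S_i+Z_i$, we have $\partial I(S;Y)/\partial u_i=\frac12\mathbb E(S_i-\mathbb E[S_i\mid Y])^2$ (Guo et al., 2005; Palomar and Verdú, 2006). Comparison with the best affine estimate from $Y_i$ yields

$$\frac{\partial I(S;Y)}{\partial u_i}\le\frac{\rho_i}{2(1+\rho_iu_i)}.\tag{10}$$

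For $\rho,u>0$, put $v=\rho u$ and $w=w(\rho)$. Since $\ln(\rho/w)=1+w$,

$$v\ln(1/u)=v(1+w)+v\ln(w/v)\le w(1+v).\tag{11}$$

Take $u_i=\lambda_i^{2t}$ with $t\ge1$. Coordinates with $\lambda_i=0$ or $\rho_i=0$ contribute nothing. By (10) and (11),

$$-\Psi'(t)\le\frac1{2t}\sum_i\frac{\rho_iu_i\ln(1/u_i)}{1+\rho_iu_i}\le\frac1{2t}\sum_iw(\rho_i)\le\frac{Nw(\rho)}{2t}.$$

The last step holds because $w$ is increasing and concave, being the inverse of an increasing convex function. Integration over $[k,k+1]$ proves (4).

If $\Lambda=\lambda I$, all the $u_i$ equal one number $u$. By concavity, the sum of the bounds (10) is at most $N\rho/(2(1+\rho u))$. Integration from $\lambda^{2k+2}$ to $\lambda^{2k}$ gives the first inequality in (5), and $\ln(1+y)\le y$ gives the second.

For a random codebook, condition on it and replace $\rho$ by $\rho D^{-1}\sum_d\|\Phi_d\|^2$. Both integrated bounds are increasing and concave in this quantity, so Jensen's inequality applies. ∎

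## 4.2 Estimates for a shared codebook

In Sections 4.2 and 4.3 we assume (A) and (7). Constants $c,C$ depend only on $b$ and may change between lines. We take $L$ large and $\gamma$ small as needed. Note that $T\ge L^3/(2b)$ and that $N/n$ is comparable to $L$.

By (A), linear functionals of $\Xi$ are sub-Gaussian. The Hanson–Wright inequality under convex concentration (Adamczak, 2015) gives, for every fixed matrix $R$ with $\|R\|\le1$,

$$\mathbb P\Big(\Big|\langle\Phi_d,R\Phi_{d'}\rangle-\mathbf 1_{d=d'}\frac{\operatorname{tr}R}N\Big|\ge t\Big)\le2e^{-cN\min(t,t^2)}.\tag{12}$$

We also use standard facts about sub-Gaussian variables and nets (Vershynin, 2018).

### 4.2.1 Frequency bands

**Lemma 1.** *Put $\mu_j=N^{-1}\operatorname{tr}(PW^j)$. Then*

$$1-\gamma\le\mu_0\le1,\qquad\lambda^{|j|}|\mu_j|\le2\sqrt\gamma\quad(j\ne0),\qquad\sum_{j\in\mathbb Z}\lambda^{2|j|}\mu_j^2\le2.$$

*Proof.* Let $\nu$ be the empirical distribution of the eigenphases of $W$. Let $f$ be its convolution with the Poisson kernel $(1-\lambda^2)/|1-\lambda e^{i\vartheta}|^2$. By Parseval's identity, $(f-1)^2$ has mean $2\Delta$ on the circle.

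For $|\vartheta|\le\pi/n$ the kernel is at least $T/(1+\pi^2)\ge n/12$. Put $\nu_\ell=\operatorname{rank}P_\ell/N$. Conjugation symmetry gives $\nu(J_\ell)\ge\nu_\ell/2$, so $f\ge n\nu_\ell/24$ on $J_\ell$.

For a discarded band, $n\nu_\ell/48>1$, and hence $(f-1)^2\ge n\nu_\ell/48$ on $J_\ell$. This interval is a fraction $1/(2n)$ of the circle. The discarded bands therefore have total mass at most $192\Delta\le\gamma$.

It follows that $|\mu_j-N^{-1}\operatorname{tr}W^j|\le\gamma$ for all $j$, which gives the first two claims. Removing mass from $\nu$ decreases $f$ pointwise. By Parseval's identity again, the sum in the third claim is at most $1+2\Delta$. ∎

We will use the large sieve inequality in the form proved by Gallagher (1967). Let $q(\zeta)=\sum_{k=0}^{n-1}c_k\zeta^k$ have real coefficients, and put $q_\ell=\sup_{\vartheta\in J_\ell}|q(e^{i\vartheta})|$. Then

$$\sum_\ell q_\ell^2\le8n\sum_kc_k^2.\tag{13}$$

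Indeed, $q_\ell^2\le\frac n\pi\int_{J_\ell}|q|^2+2\int_{J_\ell}|qq'|$. Summing over $\ell$ and applying Cauchy–Schwarz and Parseval gives (13). Both $q(W)P_\ell$ and its transpose have norm at most $q_\ell$.

### 4.2.2 A uniform bound on perturbations

The seminorm

$$F(y)=\Big(\sum_{k=0}^{n-1}\max_d\langle W^k\Phi_d,y\rangle^2\Big)^{1/2}$$

measures how strongly $y$ can disturb the scores at $n$ consecutive positions. The next bound holds for all $y$ at once, so it applies to errors that depend on the codebook.

**Lemma 2.** *With probability at least $1-D^{-3}$, every $y\in\mathcal V$ satisfies*

$$F(y)\le C\sqrt L\,\|y\|+C\sqrt n\,D^{-2}\|y\|_*.$$

*Proof.* First fix $y$. Then $F(y)$ is the supremum of $\sum_kc_k\langle\Phi_{d_k},W^{-k}y\rangle$ over unit vectors $(c_k)$ and symbol sequences $(d_k)$. By (13), each of these linear functionals of $\Xi$ has squared norm

$$\frac1N\sum_d\Big\|\sum_{k:d_k=d}c_kW^{-k}y\Big\|^2\le\frac{8n}N\|y\|_*^2\le\frac CL\|y\|_*^2.$$

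The bound for a maximum of $D$ sub-Gaussian variables gives $\mathbb EF(y)^2\le CnL\|y\|^2/N\le C\|y\|^2$. By (A),

$$\mathbb P\big(F(y)>C\|y\|+t\|y\|_*\big)\le2e^{-cLt^2}.\tag{14}$$

Let $\lceil nD^{-4}\rceil\le p\le n$. There are at most $(en/p)^p\le e^{5Lp}$ sets of $p$ bands. The kept bands in such a set span at most $CLp$ dimensions. The unit ball of $\|\cdot\|_*$ in this span has a $\frac12$-net, in that norm, with at most $5^{CLp}$ points. Each net point has Euclidean norm at most $\sqrt p$.

Apply (14) to all these points, with $t$ a large constant multiple of $\sqrt p$. The total failure probability is at most $\sum_{p\ge1}2e^{-4Lp}\le D^{-3}$. The supremum of a seminorm on the ball is at most twice its maximum on the net. Smaller supports can be enlarged to $\lceil nD^{-4}\rceil$ bands. Outside the failure event we thus have, for every $p\ge1$,

$$F(y)\le C\sqrt{p+nD^{-4}}\;\|y\|_*\qquad\text{if }y\in\mathcal V\text{ is supported on }p\text{ bands}.\tag{15}$$

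Now let $\|y\|_*=1$ and $i_0=\lceil2\log_2D\rceil$. For $0\le i<i_0$, let $y^{(i)}$ be the part of $y$ in the bands with $2^{-i-1}<\|P_\ell y\|\le2^{-i}$. There are at most $4^{i+1}\|y^{(i)}\|^2$ such bands, so (15) gives

$$F(y^{(i)})\le C\|y^{(i)}\|+C2^{-i}\sqrt n\,D^{-2}.$$

The rest of $y$ has $\|\cdot\|_*$-norm at most $D^{-2}$ and contributes at most $C\sqrt nD^{-2}$. Finally, $\sum_i\|y^{(i)}\|\le\sqrt{i_0}\|y\|$. ∎

### 4.2.3 The residual after perfect cancellation

For a starting position $k_0<M$, define

$$g=\lambda^{-k_0}P\Big(\sum_{k_0\le j<M}\lambda^jW^j(\Phi_{a_j}-\bar\Phi)+z\Big).\tag{16}$$

This is the residual in (6) when all newer symbols have been decoded correctly. In this subsection $k_0$ is arbitrary.

**Lemma 3.** *If $s_{k_0}^2\ge2L$, then*

$$\mathbb P(\Pi g\ne g)\le CnD^{-8},\qquad\mathbb E\,F\big(W^{-k_0}(g-\Pi g)\big)^2\le Cn/D.$$

*Proof.* For a kept band, sub-Gaussianity and Minkowski's inequality give $\mathbb E\|P_\ell\Phi_d\|^8\le Cn^{-4}$. The same holds for $\bar\Phi$ by convexity.

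Given $\Phi$, the summands $X_j$ of $P_\ell g$, including the noise term, are independent and centered. Symmetrization and the Khintchine–Kahane inequality give $\mathbb E\|\sum X_j\|^8\le C\,\mathbb E(\sum\|X_j\|^2)^4$. Minkowski's inequality then yields

$$\big(\mathbb E\|P_\ell g\|^8\big)^{1/4}\le\frac Cn\lambda^{-2k_0}(Q_{k_0}+Q_0/\rho)=\frac{CN}{n\,s_{k_0}^2}\le C.$$

Markov's inequality and a union bound over bands prove the first claim.

By (13), Cauchy–Schwarz and duality, every $y$ satisfies

$$\sum_{k=0}^{n-1}\langle W^k\Phi_d,y\rangle^2\le8n\sum_\ell\|P_\ell\Phi_d\|^2\|P_\ell y\|^2.$$

For $y=W^{-k_0}(g-\Pi g)$ only kept bands contribute, and $\|P_\ell y\|^2\le\|P_\ell g\|^4/D^2$. By Cauchy–Schwarz, each term in the last sum has expectation at most $C/(nD^2)$. Summing over $\ell$ and $d$ proves the second claim. ∎

**Lemma 4.** *Let $b^{-1}\le\alpha\le b$ and $s_{k_0}^2\ge2\alpha L$. For $k_0\le k\le k_0+\gamma T$ with $k<M$, put $h_d=\lambda^{k_0-k}\langle W^k\Phi_d,g\rangle$. Then, for each $d$ and $0\le t\le1$,*

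$$\mathbb P\big(|h_d-\mathbf 1_{a_k=d}|>t+2\gamma\ \big|\ a_k\big)\le2D^{-\alpha t^2(1-10\gamma)}+CD^{-3}.$$

*Proof.* Fix $d$. For $k_0\le j<M$, define

$$\omega_j=\lambda^{j-k},\qquad G_{j,d'}=\langle\Phi_d,PW^{j-k}\Phi_{d'}\rangle,\qquad\bar G_j=\frac1D\sum_{d'}G_{j,d'}.$$

Then $h_d=G_{k,a_k}-\bar G_k+X$, where

$$X=\sum_{j\ne k}\omega_j(G_{j,a_j}-\bar G_j)+\lambda^{-k}\langle PW^k\Phi_d,z\rangle.$$

The pair $(X,\Phi)$ is independent of $a_k$. Since $\lambda^{-2(k-k_0)}\le1+3\gamma$, we have $\omega_j\le2\lambda^{|j-k|}$ and $\Omega:=\sum_j\omega_j^2\le2T$. Also,

$$\frac{\Omega+\lambda^{-2k}Q_0/\rho}N=\frac{\lambda^{-2(k-k_0)}}{s_{k_0}^2}\le\frac{1+3\gamma}{2\alpha L}.\tag{17}$$

Put $\varepsilon=\gamma/(2bL)$. We claim that with probability $1-CD^{-3}$ the codebook has these properties:

- **(a)** $\|\Phi_d\|^2\le1+\gamma$, and $\omega_j|G_{j,d'}-\mathbf 1_{d'=d}\,\mu_{j-k}|\le\varepsilon$ for all $j,d'$.
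- **(b)** $D^{-1}\sum_{d'\ne d}\sum_{j\ne k}\omega_j^2G_{j,d'}^2\le(1+2\gamma)\Omega/N$.
- **(c)** $\sum_{j\ne k}\omega_j^2G_{j,d}^2\le D^{1/4}$.

For (a), use (12) and $\lambda^{-|j-k|}\ge1+|j-k|/(2T)$. A union bound gives failure probability at most $CDTe^{-cN\varepsilon^2}$. This is at most $D^{-3}$, because $N\varepsilon^2\ge cN^{1/3}$, $L\le N^{1/4}$ and $T\le bN$.

For (b), condition on $\Phi_d$ with $\|\Phi_d\|^2\le1+\gamma$. The inner sums are then independent over $d'\ne d$. Each has mean at most $(1+\gamma)\Omega/N$. By the triangle inequality, each has sub-exponential norm at most $C\Omega/N$. Bernstein's inequality bounds the failure probability by $2e^{-c\gamma^2D}\le D^{-3}$.

For (c), Lemma 1 gives $\sum_j\omega_j^2\mu_{j-k}^2\le8$. By (12), the $24$th moment of $G_{j,d}-\mu_{j-k}$ is at most $CN^{-12}$. Minkowski's inequality then bounds the $12$th moment of the sum in (c) by a constant, and Markov's inequality completes the claim.

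Fix such a codebook and let $|u|\le2\alpha L$. For $d'\ne d$, property (a) gives $|u\omega_jG_{j,d'}|\le\gamma$. For $j\ne k$, property (a) and Lemma 1 give

$$|u\omega_jG_{j,d}|\le2bL(\varepsilon+4\sqrt\gamma)\le L/2.$$

Any bounded variable $Y$ satisfies $\ln\mathbb Ee^{Y-\mathbb EY}\le\mathbb E(e^Y-1-Y)\le\frac12\mathbb E[Y^2e^{|Y|}]$. Apply this to the independent symbols $a_j$, and add the Gaussian term. Using (b), (c) and (17),

$$\ln\mathbb E[e^{uX}\mid\Phi]\le\frac{u^2}2\Big[e^\gamma(1+2\gamma)\frac\Omega N+D^{-1/4}+(1+\gamma)\frac{\lambda^{-2k}Q_0}{\rho N}\Big]\le\frac{u^2}2\cdot\frac{1+10\gamma}{2\alpha L}.$$

Taking $u=\pm2\alpha Lt$ gives $\mathbb P(|X|>t\mid\Phi)\le2D^{-\alpha t^2(1-10\gamma)}$. Finally, (a) and Lemma 1 give

$$|G_{k,a_k}-\bar G_k-\mathbf 1_{a_k=d}|\le\gamma+2\varepsilon+1/D\le2\gamma.\qquad∎$$

The cases $t=\gamma$ and $t=1-6\gamma$ yield the two bounds we need:

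$$\begin{aligned}\mathbb P(h_{a_k}<1-3\gamma)&\le2D^{-\alpha\gamma^2(1-10\gamma)}+CD^{-3},\\ \mathbb E\,\#\{d\ne a_k:h_d>1-4\gamma\}&\le2D^{1-\alpha(1-22\gamma)}+CD^{-2}.\end{aligned}\tag{18}$$

## 4.3 Proof of Theorem 2

Let $g_i$ be the residual (16) with starting position $k_i$, and let $E_i$ count the errors in round $i$. Let $U_i$ count the positions in that round whose ideal scores have $h_{a_k}<1-3\gamma$, or have $h_d>1-4\gamma$ for some $d\ne a_k$. With $\alpha=1+40\gamma$, (18) shows that each position is counted with probability at most $CD^{-\gamma^2}$.

Put $F_i(y)=F(W^{-k_i}y)$ and $y_i=\Pi r_i-\Pi g_i$. We have $B\le n$ and $\lambda^{-B}\le2$. If a position not counted by $U_i$ is decoded incorrectly, then $|\langle W^k\Phi_d,\Pi r_i-g_i\rangle|\ge\gamma/4$ for some $d$. Therefore

$$\sqrt{E_i}\le\sqrt{U_i}+\frac4\gamma F_i(\Pi g_i-g_i)+\frac4\gamma F_i(y_i).\tag{19}$$

Work on the event $\mathcal G$ of Lemma 2. Powers of $W$ preserve $\mathcal V$ and both norms, and $\|y_i\|_*\le2D$. Setting $Y_i^2=\|y_i\|^2+TD^{-2}$, we obtain

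$$F_j(y_i)\le C\sqrt L\,Y_i\qquad\text{for all }i,j.\tag{20}$$

Because $\Pi$ is a projection onto a convex set, $\|y_i\|^2\le\langle y_i,r_i-g_i\rangle$. Moreover,

$$r_i-g_i=P\sum_{k<k_i}\lambda^{k-k_i}W^k(\Phi_{a_k}-\Phi_{\hat a_k}).$$

Only errors contribute to this sum. Applying Cauchy–Schwarz within each round gives

$$\|y_i\|^2\le2\sum_{j<i}2^{i-j}\sqrt{E_j}\,F_j(y_i).$$

Together with (20), this implies

$$Y_i\le\frac{\sqrt T}D+C\sqrt L\sum_{j<i}2^{i-j}\sqrt{E_j}.\tag{21}$$

Let $e_i^2=\mathbb E[E_i\mathbf 1_{\mathcal G}]$. Substitute (20) and (21) into (19), take root mean squares, and use Lemma 3. Since $\gamma\ge L^{-1/3}$, we get

$$e_i\le\delta+CL^{4/3}\sum_{j<i}2^{i-j}e_j,\qquad\text{where }\delta^2=CTD^{-\gamma^2}.$$

For large $L$, induction gives $e_i\le\delta L^{2i}$. Every round has $i\le K/(\gamma T)$, so

$$\mathbb E[E]\le2\delta^2L^{4K/(\gamma T)}+KD^{-3}.$$

The last term is absorbed because $K/T\le L^{4K/(\gamma T)}$. This is the first bound in (8).

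If $U_i=0$ and $\Pi g_i=g_i$ in every round, induction shows that $r_i=g_i$ and that no error occurs. By (18) and Lemma 3, this condition fails with probability at most

$$CKD^{-\gamma^2}+C\Big(1+\frac K{\gamma T}\Big)nD^{-8}.$$

This gives the second bound. ∎

## 4.4 Proof of Theorem 3

Here $T\to\infty$. For $k=\lfloor tT\rfloor$, equation (3) gives

$$\frac{s_k^2}{2L}\longrightarrow\alpha(t):=\frac{\theta\rho e^{-t}}{1+\rho e^{-t}}.$$

The function $\alpha$ is decreasing. It exceeds one for $0\le t<t_*$ and is less than one for $t>t_*$. We enlarge $b$ as needed.

**Part 1.** Choose a small constant $\gamma$ with $1+40\gamma<\alpha(t)$. Since $s_k$ decreases in $k$, Theorem 2 applies. The expected error fraction is $O(D^{-\gamma^2}L^{4t/\gamma})$, which tends to zero.

**Part 2.** Let $k=\lfloor tT\rfloor$, $\alpha=s_k^2/(2L)$ and $\gamma=\max\{L^{-1/3},200\Delta\}$. Let $\mathcal O=(x,\Phi,a_0,\dots,a_{k-1})$. By (5),

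$$H(a_k\mid\mathcal O)\ge(1-\alpha-o(1))L.\tag{22}$$

Take $k_0=k$ in Lemma 4. The list $\mathcal L=\{d:h_d\ge1-3\gamma\}$ is a function of $\mathcal O$. By (18) and Markov's inequality, with probability $1-o(1)$ it contains $a_k$ and has at most $2D^{1-\alpha+23\gamma}$ elements.

Suppose an estimate based on $\mathcal O$ is correct with probability $p$. Describe $a_k$ by first stating which of three cases occurs:

- the estimate is correct;
- it is wrong, but $\mathcal L$ contains $a_k$ and obeys the size bound;
- neither of these holds.

The third case has probability $o(1)$. Consequently,

$$H(a_k\mid\mathcal O)\le\ln3+(1-p)\ln\big(2D^{1-\alpha+23\gamma}\big)+o(L).$$

Since $\gamma\to0$ and $\alpha\to\alpha(t)<1$, comparison with (22) forces $p\to0$.

**Part 3.** The $k$th term of $I_{total}$ differs from $p_kL$ by at most $\ln2$. Also $TL/N=1/(2\theta)$. Part 1 therefore gives the lower limit $t_*/(2\theta)$.

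For the upper limit, fix $t_1>t_*$. By Part 2 and dominated convergence, the positions $k<t_1T$ contribute at most $(t_*/(2\theta)+o(1))N$. By data processing, the $k$th term is at most $I(a_k;x\mid\Phi)$. Since the symbols are independent, this is bounded by (5). The resulting sum over $k\ge t_1T$ telescopes to at most $\frac N2\ln(1+\rho e^{-t_1})$. Now let $t_1\to\infty$. ∎

## 4.5 Proof of Theorem 4

**Part 1.** If the average error among the newest $K\to\infty$ symbols vanishes, then some position $k=(1-o(1))K$ has vanishing error. Fano's inequality and (4) give $(1-o(1))L\le Nw/(2k)$. Hence $\limsup KL/N\le w/2$.

Conversely, take $\theta=1+1/w$. Then $t_*=\ln(\rho/w)=1+w$ and $t_*/(2\theta)=w/2$. Put

$$\gamma=C_1(\ln L/L)^{1/3},\qquad K=\lfloor(t_*-C_2\gamma)T\rfloor.$$

We have $\alpha'(t_*)<0$, and $\lambda^{2k}=e^{-k/T}(1+O(1/T))$ for $k\le K$. So for large $C_2$, the sensitivity hypothesis of Theorem 2 holds.

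A standard recurrent matrix satisfies $\Delta\le\gamma/200$ with probability tending to one. If $C_1^3\ge8t_*$, then (8) bounds the expected error fraction by $O(D^{-\gamma^2/2})$, which tends to zero. The rate is $KL/N=w/2-O(\gamma)$ nats per neuron.

**Part 2.** In (2), the signal has total variance at most $Q_0$, and the noise has variance $Q_0/(\rho N)$ per neuron. The Gaussian channel bound gives

$$\sum_kI(a_k;x\mid\Phi)\le I(a_0,\dots,a_{M-1};x\mid\Phi)\le\frac N2\ln(1+\rho).$$

Fano's inequality yields the upper bound.

For the lower bound, fix $0<\epsilon<1$. Take $M=\lfloor(1-\epsilon)N\ln(1+\rho)/(2L)\rfloor$ and $\lambda^{2M}=1/(1+\rho)$. Then $Q_k+Q_0/\rho=T\lambda^{2k}$, so $s_k^2=2\theta L$ for all $k<M$. Moreover, $M/T\to\ln(1+\rho)$ and $\theta\to1/(1-\epsilon)$. Theorem 2, with $K=M$ and a small constant $\gamma$, gives a vanishing error fraction. Let $\epsilon\to0$.

**Part 3.** Take $\rho=\infty$ and $\theta=2$, so that $s_k^2=4L$ for all $k$. Fix a small $\gamma$ and put $K=\lfloor\gamma^3TL/(8\ln L)\rfloor$. By (8), the expected error fraction is $O(D^{-\gamma^2/2})$. The rate $KL/N$ is of order $L/\ln L$. ∎
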